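# Enumeration of Maximally Frequent Ordered Wildcard Tree Patterns with Subexponential Preprocessing for Trees of Sublinear Height and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Miyahara et al. gave an algorithm that enumerates the maximally frequent ordered wildcard tree patterns of a set of trees. On an input with $n$ edges it can spend $\Omega(2^n)$ time before its first output. First we show that it is NP-complete to decide whether two trees of height at most 6 have more than one maximal common pattern. Then, for any number of trees with $n$ edges in total, height at most $h$ and degree at most $d$, and for any frequency threshold, we enumerate all maximally frequent patterns with $O(n)$ delay after $2^{O(\sqrt{n(h+d)})}$ preprocessing. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor, even for two trees, for every regularly growing bound on $h+d$ between a constant times $\log n$ and $n/\log^4 n$. Finally we extend the algorithm to patterns with tags and keywords.

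**Keywords:** ordered tree pattern, enumeration algorithm, subexponential time, Exponential Time Hypothesis

## 1. Introduction

XML documents, glycans and parse trees are all modeled by rooted ordered trees, and a basic mining task is to describe what many such trees share. The *wildcard tree patterns* of Miyahara, Suzuki, Shoudai, Uchida and Kuboyama [9] were designed for this task. A pattern describes a whole tree. Each of its edges is either a wildcard, which stands for one edge, or a variable, which stands for an arbitrary tree.

A pattern is *frequent* if it matches a prescribed fraction of the data, and *maximally frequent* if no more specific pattern is frequent. For example, take a star with two leaves and a star with three leaves, with labels that the wildcard accepts. A single variable matches both but tells us nothing. There are two maximal common patterns: a wildcard followed by a variable, and a variable followed by a wildcard.

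The main theorem of Ref. [9] states that an algorithm Gen-MFOWTP outputs all maximally frequent patterns. No time bound is given. The algorithm first stores every frequent pattern. A single tree with $n$ edges, all accepted by the wildcard, already has at least $2^n$ frequent patterns, whatever its shape, and only one of them is maximal.

In this paper, we improve this theorem and show that the improvement is best possible over a wide range of inputs. Let $n$ be the total number of edges of the input, $h$ its maximum height, and $d$ the maximum number of children of a vertex.

Firstly, we prove hardness for two trees of height at most 6. Deciding whether they have a second maximal common pattern is NP-complete. The least number of variables of a maximal pattern is NP-hard to approximate within $n^{1-\eta}$ for any $\eta>0$ (Theorem 1). This strengthens Theorem 2 of Ref. [9], which concerns the exact minimum and uses unboundedly many trees. We also exclude, under the Exponential Time Hypothesis (ETH), time $2^{o(\sqrt{nw})}$ for trees of height and degree at most $w$. Here $w=w(n)$ is any regularly growing function between a constant times $\log n$ and $n/\log^4 n$ (Theorem 2).

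Next, we give the matching algorithm, which is our main result (Theorem 3). After $2^{O(\sqrt{n(h+d)})}$ preprocessing it lists the maximally frequent patterns with $O(n)$ delay. Within the preprocessing bound it also counts them and solves both NP-complete problems of Ref. [9]. The bound is $2^{o(n)}$ whenever $h+d=o(n)$, and it is $2^{O(\sqrt{n\log n})}$ for trees of bounded degree and logarithmic height. Finally, we obtain a similar bound for tag tree patterns (Theorem 4).

We turn to related work. Suzuki et al. gave polynomial time algorithms for finding one minimally generalized ordered term tree pattern [12] and for matching [13]. Enumeration was extended to height-constrained variables in Ref. [11]. We know of no earlier counterpart of Theorem 2 or Theorem 3.

For other kinds of patterns, hardness of enumeration is usually derived from the hardness of finding another solution, as was done for itemsets [2] and for common subsequences [3]. Hardness of counting appears in Ref. [15]. The closest precedent for Theorem 1 is due to Kimelfeld and Kolaitis [7]. For subgraph isomorphism, they proved NP-completeness already with two unlabeled trees and a constant number of solutions. Komoto, Kurita and Ono [8] proved hardness for databases of rooted trees of very small height. The patterns in these works have no structured variables.

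Our algorithm builds on known ideas. Representing all maximal patterns by one acyclic structure was done for the common subsequences of two strings [4], [5]. Annotating each cut with information from both of its sides goes back to bimachines [10]. Cutting a tree into small pieces with few boundary points is a standard device; see Ref. [1]. What we add is a canonical way of cutting the unknown pattern so that only a small set of positions of the data matters at the cuts.

Section 2 fixes notation. Section 3 proves the hardness results. Section 4 gives the algorithm and its analysis, Section 5 treats tags and keywords, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Ordered Wildcard Tree Patterns

Let $\Lambda$ be a set of words and $\Lambda_?$ a nonempty proper subset. Fix $a\in\Lambda\setminus\Lambda_?$ and $b\in\Lambda_?$. Logarithms are binary.

A *tree* is rooted and ordered, and has edge labels in $\Lambda$. We write it as a sequence $c_1(F_1)\cdots c_k(F_k)$ of *branches*. Here $c_i$ is the label of the $i$th edge at the root and $F_i$ is the subtree below that edge. The one-vertex tree is $\varepsilon$, and $c()$ means $c(\varepsilon)$. The *size* $|F|$ is the number of edges. The subtree rooted at $v$ is $T[v]$, and the *degree* of $v$ is its number of children.

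**Definition 1** A *pattern* is a tree whose labels are instead $?$ (a wildcard) and $x$ (a variable). A pattern $c_1(G_1)\cdots c_k(G_k)$ *matches at* a vertex $v$ if the branches of $v$ can be partitioned into $k$ consecutive nonempty blocks such that, for every $i$:

1. if $c_i={?}$, then block $i$ is one branch, its top label is in $\Lambda_?$, and $G_i$ matches at the child of $v$ in that branch;
2. if $c_i=x$, then $G_i$ matches at some vertex of block $i$ other than $v$.

A pattern *matches* a tree if it matches at the root, and *occurs* in the tree if it matches at some vertex. The set of trees matched by $\pi$ is $L(\pi)$.

This is the definition of Ref. [9] in recursive form. There, each variable is independently replaced by a tree, whose root and one chosen leaf are identified with the two ends of the variable. The pattern $\varepsilon$ matches exactly at leaves. A matching maps vertices injectively to vertices and wildcards to edges, and no branch is larger than its block. If all $k$ top labels are $?$, the pattern can match only at a vertex of degree $k$, and only child by child. Matching is decidable in polynomial time; see Ref. [13] or Section 4.1.

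**Definition 2** Let $\mathcal D$ be a finite nonempty set of trees, each having at least one edge, and let $0<\sigma\le 1$. A pattern is *$\sigma$-frequent* if it matches at least $k_0=\lceil\sigma|\mathcal D|\rceil$ trees of $\mathcal D$. Write $\pi\preceq\pi'$ if $L(\pi')\subseteq L(\pi)$, and $\pi\prec\pi'$ if the inclusion is proper. A $\sigma$-frequent pattern $\pi$ is *maximally $\sigma$-frequent* if no $\pi'\succ\pi$ is $\sigma$-frequent.

We abbreviate these terms to *frequent* and *maximal*. A frequent pattern has size at most $n$.

### 2.2 Refinements

Let $\tau(\pi)$ be the tree obtained from $\pi$ by writing $a$ for $x$ and $b$ for $?$.

**Lemma 1** (Ref. [9], Lemma 1 and its proof) The following are equivalent: (1) $\pi\preceq\pi'$; (2) $\pi$ matches $\tau(\pi')$; (3) $\pi'$ is obtained from $\pi$ by substituting patterns for variables.

The *weight* of a pattern is its size plus its number of wildcards. Every nontrivial substitution increases the weight, so $\preceq$ is a partial order.

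A *refinement* of $\pi$ is obtained by replacing one branch $x(G)$, at any vertex, with one of
$$x(x(G)),\qquad x()\,x(G),\qquad x(G)\,x(),\qquad ?(G).$$
The next lemma is the maximality test of Ref. [9].

**Lemma 2** A frequent pattern $\pi$ is maximal if and only if none of its refinements is frequent.

*Proof.* Every refinement is strictly above $\pi$. Conversely, let $\pi'\succ\pi$ be frequent. By Lemma 1, some variable of $\pi$ receives a pattern $g$, with a chosen leaf, that is not a single variable. If $|g|=1$, then $\pi'$ is an instance of the fourth refinement at this variable. If $|g|\ge2$ and $g$ has one branch, it is an instance of the first. If $g$ has several branches, it is an instance of the third when the chosen leaf is in the first branch, and of the second otherwise. That refinement is frequent. □

Thus maximality can be tested in polynomial time. One maximal pattern is found in polynomial time by starting from $x()$ and refining as long as the result is frequent.

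## 3. Hardness Results for Two Trees

### 3.1 Finding a Second Maximally Frequent Pattern

In this section $\sigma=1$ and all labels are $a$ or $b$. A vertex is *unary* if it has degree 1, and is a *cherry* if its subtree is $b()b()$. A *relaxation* of a tree $F$ is a pattern of the same shape whose variables are

- all edges labeled $a$,
- the edge below each unary vertex, and
- exactly one of the two edges below each cherry.

All other edges are wildcards. A tree $F$ without cherries has a unique relaxation $F^\circ$.

Let $\widehat F$ be obtained from $F$ by appending branches $b()$ to every unary vertex and every cherry until its degree is 3. Every relaxation of $F$ matches both $F$ and $\widehat F$, because at each padded vertex the variable can take a larger block.

**Lemma 3** Let $W$ have no cherry, let $1\le|A|<|W|$, and put
$$T_1=b(W)\,b(A),\qquad T_2=b\bigl(b(\widehat W)\,b(\widehat A)\bigr).$$
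The maximal patterns of $\{T_1,T_2\}$ are $x(W^\circ)$ and the patterns $x(A')$, where $A'$ ranges over the relaxations of $A$ that do not occur in $W$.

*Proof.* Call a pattern *loose* if none of its vertices has a subtree of the form $?(H)$ or $?()?()$. We claim that if a loose pattern $G$ occurs in a tree $F$, then it occurs in $\tau(F')$ for some relaxation $F'$ of $F$.

Fix a matching of $G$. No wildcard is mapped to an edge labeled $a$. No wildcard is mapped to the edge below a unary vertex, since its upper end would have a subtree $?(H)$. The two edges below a cherry are not both images of wildcards, since these would form a subtree $?()?()$. Hence some relaxation has no variable on the image of a wildcard. The same matching then proves the claim.

Call $x(W^\circ)$ and all the patterns $x(A')$, for relaxations $A'$ of $A$, the *candidates*. They are frequent. Let $\pi$ be any frequent pattern. The root of $T_2$ has degree 1 and that of $T_1$ has degree 2, so $\pi=x(G)$ for some $G$. This $G$ occurs in $b(\widehat W)b(\widehat A)$, which has neither unary vertices nor cherries. Hence $G$ is loose. It also occurs in $W$ or in $A$. By the claim and Lemma 1, $\pi$ is below a candidate.

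It remains to compare the candidates. The pattern $x(W^\circ)$ is maximal because it is larger than the others. The patterns $x(A')$ have equal weights, so they are pairwise incomparable. By Lemma 1, $x(A')\preceq x(W^\circ)$ if and only if $A'$ occurs in $\tau(W^\circ)$. Such an occurrence is also one in $W$. The converse follows from the claim, because $A'$ is loose. □

We encode a truth value by the tree $g_\square=b()b()$. Its relaxations are $\gamma_0={?}()\,x()$ and $\gamma_1=x()\,{?}()$. To test the value we use
$$g_0=b()\,b(b()),\qquad g_1=b(b())\,b(),\qquad g_*=b()\,b()\,b().$$
For $z\in\{0,1\}$ and $u\in\{0,1,*\}$, the pattern $\gamma_z$ matches $g_u$ exactly when $u\in\{z,*\}$.

A binary word *agrees* with a word over $\{0,1,*\}$ of the same length if they coincide outside the stars. We represent a non-tautological clause by the word with which exactly its falsifying assignments agree.

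**Second Maximally Frequent Ordered Wildcard Tree Pattern**
**Instance:** A set $\mathcal D$ of trees and a threshold $\sigma$.
**Question:** Are there at least two maximally $\sigma$-frequent patterns?

**Theorem 1** The following hold even for $\sigma=1$ and two trees of height at most 6 whose labels are all $b$.

1. Second Maximally Frequent Ordered Wildcard Tree Pattern is NP-complete.
2. Counting the maximal patterns is #P-complete.
3. For every $\eta>0$, it is NP-hard to approximate the least number of variables of a maximal pattern within a factor $n^{1-\eta}$.

*Proof.* Membership in NP and #P follows from Lemma 2. Take a 3-CNF formula with $\nu\ge4$ variables and $M\ge1$ clauses. If clause $j$ has the word $u_1\cdots u_\nu$, put $H_j=b(g_{u_1})\cdots b(g_{u_\nu})$. For an integer $Z>\nu$, let
$$A=b(g_\square)^\nu,\qquad W=b(H_1)\cdots b(H_M)\,b(b())^Z,$$
where exponents denote repeated branches. Lemma 3 applies, and its two trees have height at most 6.

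The relaxations of $A$ are $A_z={?}(\gamma_{z_1})\cdots{?}(\gamma_{z_\nu})$ for $z\in\{0,1\}^\nu$. The only vertices of degree $\nu$ in $W$ are the roots of the $H_j$. Thus $A_z$ occurs in $W$ exactly when $z$ falsifies a clause. The number of maximal patterns is therefore one more than the number of satisfying assignments. This proves (1). It also proves (2), since counting satisfying assignments is #P-complete [14].

Each $x(A_z)$ has $\nu+1$ variables, whereas $x(W^\circ)$ has more than $Z$. Choose $Z=(\nu M)^k$ with a fixed integer $k>\max(1,1/\eta)$. Then $n=O(Z)$, and $Z/(\nu+1)\ge Z^{1-1/k}/2>n^{1-\eta}$ for all large formulas. This proves (3). □

In particular, unless P = NP, no algorithm lists all $N$ maximal patterns in time $n^{f(N)}$, whatever the function $f$. Running it for $n^{f(1)}$ steps would decide whether $N=1$.

### 3.2 A Lower Bound in Terms of Height and Degree

The reduction above spends $\Theta(\nu)$ edges on each clause. We now let $r$ clauses share one subtree, so that each of $r$ shifts of the assignment tests a different clause.

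**Lemma 4** Given a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses, and an integer $4\le r\le\nu$, one can construct in polynomial time two trees with $O(\nu\log^2r+\nu^2/r)$ edges that have exactly one maximal pattern if and only if the formula is unsatisfiable. The trees can be required to satisfy either of the following:

- (i) all labels are $b$, the degree is at most 6, and the height is at most $2r+O(\log\nu)$;
- (ii) the degree is at most $2r+1$ and the height is $O(\log\nu)$.

*Proof.* Let $\ell$ and $\beta$ be the least powers of two with $\ell\ge\nu/r$ and $2^\beta>r$. Then $\ell\le2\nu/r$ and $4\le\beta=O(\log r)$. Add unused variables so that an assignment consists of $r$ *rows* $z_0,\dots,z_{r-1}\in\{0,1\}^\ell$. Let $\mathrm{id}(i)\in\{0,1\}^\beta$ be the binary expansion of $i$. Repeating clauses if necessary, divide them into at most $2\nu/r$ groups of exactly $r$ clauses.

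*Building blocks.* Put $\langle F,G\rangle_k=b(F)\,b(G)\,b()^{k-2}$. For the bits of row numbers we use
$$e_0=b(b(b()))\,b(b()),\quad e_1=b(b())\,b(b(b())),\quad e_*=b(b(b()))\,b(b(b())).$$
For $z\in\{0,1\}$, the pattern $e_z^\circ$ matches $e_u$ exactly when $u\in\{z,*\}$.

For $f\in\{e,g\}$ and a word $u$ whose length is a power of two, define $K_f(u)$ as follows. If $u$ is one letter, then $K_f(u)=f_u$. Otherwise $K_f(u)=\langle K_f(u'),K_f(u'')\rangle_4$, where $u'$ and $u''$ are the halves of $u$.

For a single tree put $\mathrm{Or}(F)=b(F)$. For a longer list $\mathcal F$, split as evenly as possible into $\mathcal F'$ and $\mathcal F''$, put $\mathrm{Or}(\mathcal F)=b(\mathrm{Or}(\mathcal F'))\,b(\mathrm{Or}(\mathcal F''))$. The new vertices have degree at most 2. So if $G$ has at least three branches, $x(G)$ matches $\mathrm{Or}(\mathcal F)$ exactly when $G$ occurs in a member of $\mathcal F$.

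*Rows.* For a nonempty set $Y\subseteq\{0,1,*\}^\beta$ and a word $u\in\{0,1,*\}^\ell$, put
$$R_i=\bigl\langle b(K_e(\mathrm{id}(i))),\,K_g(\square^\ell)\bigr\rangle_5,\qquad B(Y,u)=\bigl\langle \mathrm{Or}(K_e(y):y\in Y),\,K_g(u)\bigr\rangle_5 .$$
Let $R_i(z_i)$ be the relaxation of $R_i$ whose cherries encode $z_i$. Its first branch is $?(x(K_e(\mathrm{id}(i))^\circ))$. The top $\log\beta$ levels of $K_e(\mathrm{id}(i))^\circ$ consist of vertices with four wildcard edges, so within $K_e(y)$ it can match only at the root. Consequently, $R_i(z_i)$ matches $B(Y,u)$ exactly when $\mathrm{id}(i)$ agrees with some $y\in Y$ and $z_i$ agrees with $u$. It matches at no other vertex of $B(Y,u)$, since only the root has degree 5.

*Sharing.* Fix a group, and number its clauses $s=0,\dots,r-1$. Divide the word of clause $s$ into rows $u_{s,0},\dots,u_{s,r-1}$. For $0\le p\le 2r-2$, let
$$J_p=\{\,i: 0\le i<r,\ 0\le p-i<r,\ u_{p-i,i}\ne *^\ell\,\}.$$
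Each clause involves at most three rows, so $\sum_p|J_p|\le3r$.

Take the prefix-minimal binary words of length at most $\beta$ that are not prefixes of any $\mathrm{id}(i)$ with $i\in J_p$. Pad them with stars to length $\beta$, and call the resulting set $Y_p$. Then $1\le|Y_p|\le1+\beta|J_p|$, and $\mathrm{id}(i)$ agrees with a member of $Y_p$ exactly when $i\notin J_p$.

Let $Q_p$ be the Or of $B(Y_p,*^\ell)$ and the trees $B(\{\mathrm{id}(i)\},u_{p-i,i})$ for $i\in J_p$. Whether or not $i\in J_{s+i}$, we obtain for $0\le s,i<r$:
$$x(R_i(z_i))\text{ matches }Q_{s+i}\iff z_i\text{ agrees with }u_{s,i}.\tag{1}$$

*Shifts.* For version (i), define
$$\mathrm{Sp}()=b(),\qquad \mathrm{Sp}(F_0,\dots,F_k)=\langle F_0,\mathrm{Sp}(F_1,\dots,F_k)\rangle_6 .$$
For version (ii), define instead $\mathrm{Sp}(F_0,\dots,F_k)=a()\,b(F_0)\cdots b(F_k)\,a()$. In both versions put
$$A=\mathrm{Sp}(b(R_0),\dots,b(R_{r-1})),\qquad X=\mathrm{Sp}(Q_0,\dots,Q_{2r-2}),$$
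and let $W$ be the Or of the trees $X$ of all groups. The tree $W$ has no cherry. Also $|A|<|W|$, because every $Q_p$ is larger than every $b(R_i)$. The cherries of $A$ are the roots of the copies of $g_\square$, so its relaxations $A_z$ correspond to the assignments $z$.

The pattern $A_z$ has at least six branches. In $W$ it can therefore match only at a vertex created by Sp.

- In version (i), $A_z$ contains a path of $r$ vertices with six wildcard edges each, followed by $x()$. This path must be mapped onto $r$ consecutive vertices of degree 6 in some $X$, and $x()$ matches what remains below.
- In version (ii), the $r$ top wildcards must be mapped onto consecutive $b$-branches of some $X$, and the two end variables take the other branches.

In both versions, $A_z$ occurs in $X$ exactly when there is a shift $0\le s<r$ such that $x(R_i(z_i))$ matches $Q_{s+i}$ for all $i$. By (1), this says that $z$ falsifies clause $s$. Lemma 3 now gives the required equivalence.

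*Size and shape.* We have $|Q_p|=O((1+|J_p|)(\beta^2+\ell))$. Hence $|X|=O(r(\beta^2+\ell))$ and $|W|=O(\nu(\beta^2+\ell))$. Each of the constantly many nested levels of Or and $K_f$ adds $O(\log\nu)$ to the height. The operation Sp adds at most $2r$ to the height in version (i), and has degree at most $2r+1$ in version (ii). The padding in Lemma 3 at most triples the size and preserves these bounds. □

By the sparsification lemma [6], ETH implies that for some $\delta>0$ no $O(2^{\delta\nu})$ time algorithm decides the satisfiability of 3-CNF formulas with at most $\nu$ variables and at most $\nu$ clauses. We call an integer function $w$ *regularly growing* if it is eventually nondecreasing and $w(2n)=O(w(n))$.

**Theorem 2** There is a constant $c_0$ with the following property. Assume ETH, and let $w$ be regularly growing with $c_0\log n\le w(n)\le n/\log^4n$ for large $n$. Consider the instances with $\sigma=1$ that consist of two trees with at most $n$ edges in total and have exactly one maximal pattern. No algorithm for enumerating maximal patterns runs in time $2^{o(\sqrt{n\,w(n)})}$ on either of the following subclasses:

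- (i) height at most $w(n)$, degree at most 6, and one label;
- (ii) degree at most $w(n)$, height at most $c_0\log n$, and two labels.

*Proof.* Put $f(n)=\sqrt{n\,w(n)}$, and let $C$ be a large constant. Given a large $\nu$, let $n$ be least with $f(n)\ge C\nu$. Regular growth gives $f(n)=O(\nu)$. The upper bound on $w$ gives
$$w(n)\log^2n\le f(n)\le n/\log^2n .$$
Hence $\nu\le n$, and $r=\lfloor w(n)/4\rfloor$ satisfies $4\le r\le\nu$. Moreover,
$$\nu\log^2r+\nu^2/r\le n/C+8n/C^2 .$$
For sufficiently large $C$ and $c_0$, the trees of Lemma 4 therefore have at most $n$ edges and satisfy (i) or (ii), as desired.

Suppose that an algorithm as in the statement exists. For this $r$ it halts in $2^{o(\nu)}$ steps whenever the formula is unsatisfiable. Run it for $2^{\delta\nu/2}$ steps on the trees of Lemma 4 for every $r=4,\dots,\nu$. Answer "unsatisfiable" exactly when some run halts with one output. This is correct for all large $\nu$, contradicting ETH. □

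## 4. Enumeration of Maximally Frequent Wildcard Tree Patterns

### 4.1 Enumeration Algorithm

We now solve the following problem of Ref. [9].

**All Maximally Frequent Ordered Wildcard Tree Patterns (MFOWTP)**
**Input:** A set $\mathcal D$ of trees and a threshold $\sigma$.
**Assumption:** Membership in $\Lambda_?$ is decidable.
**Problem:** List every maximally $\sigma$-frequent pattern once.

We compute $k_0$ and test each input label for membership at the start. The time bounds exclude the cost of these tests. Delay is measured with unit cost for following a pointer.

The algorithm builds a grammar whose derivations correspond one-to-one to the large maximal patterns. It has an integer parameter $t\ge1$.

**Cuts and pieces.** For $c\in\{x,?\}$, let $F\circ_cG=F\,c(G)$. Every pattern is a unique term over $\varepsilon,\circ_x,\circ_?$, and its size is the number of operations. By a subterm we mean an occurrence of one. Its *side* is *left* if it is a first argument, and *right* if it is a second argument or the whole term.

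Let $\mu(F)$ be the size of a largest branch of $F$, with $\mu(\varepsilon)=0$, and put $\lambda(F)=|F|-\mu(F)$. We use the same notation for trees. Then
$$|F\circ_cG|=|F|+|G|+1,\qquad \mu(F\circ_cG)=\max(\mu(F),|G|+1).\tag{2}$$

**Definition 3** A *cut* is a right subterm $F$ with $|F|\ge t$, or a left subterm $F$ with $\lambda(F)\ge t$. The *piece* of a cut $F$ is obtained by replacing with holes the outermost cuts properly contained in $F$.

If $|\pi|\ge t$, every operation of $\pi$ lies in exactly one piece. In term notation, a refinement rewrites one subterm $F\circ_xG$ to one of
$$F\circ_x(\varepsilon\circ_xG),\quad (F\circ_x\varepsilon)\circ_xG,\quad (F\circ_xG)\circ_x\varepsilon,\quad F\circ_?G.\tag{3}$$
This also defines refinements of terms with holes. In all four cases $F$ and $G$ keep their sides.

**Positions.** A *position* is a pair $(v,j)$, where $v$ is a vertex of an input tree and $0\le j\le\deg v$. It is *full* if $j=\deg v$. Let $\mathcal R$ be the set of full positions of the roots. We evaluate terms as sets of positions:

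- $\varepsilon$ has as its value the set of all $(v,0)$.
- $(v,j)\in X\circ_?Y$ if $(v,j-1)\in X$, the $j$th edge below $v$ has its label in $\Lambda_?$, and $Y$ contains the full position of the $j$th child of $v$.
- $(v,j)\in X\circ_xY$ if, for some $i<j$, $(v,i)\in X$ and $Y$ contains the full position of a vertex other than $v$ in branches $i+1,\dots,j$ of $v$.

By induction, the value $[F]$ of a pattern is the set of all $(v,j)$ such that $F$ matches the tree formed by the first $j$ branches of $v$. For a term $p$ with holes, $p(X_1,\dots,X_j)$ denotes its value when hole $i$ has value $X_i$. Let $\mathrm{cnt}(X)$ be the number of input trees that contain a position of $X$.

At cuts we record only the positions in
$$P=\{(v,\deg v):|T[v]|\ge t\}\ \cup\ \{(v,j):\lambda(T[v])\ge t\},$$
where $T$ is the input tree containing $v$.

**The grammar.** A *state* is a tuple $S=(\kappa,s,\mu,I,O)$, where $\kappa$ is a side, $0\le\mu\le s\le n$, and $O\subseteq I\subseteq P$. The set $I$ is meant to record where a cut matches, and $O$ which of these matches extend to the whole pattern. A state is *initial* if $\kappa$ is right, $s\ge t$, $O=I\cap\mathcal R$ and $|O|\ge k_0$.

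Let $p$ be a term with between 1 and $3t$ operations and with $j\le2$ holes. Let $S_i=(\kappa_i,s_i,\mu_i,I_i,O_i)$ be states. We call $S\to p(S_1,\dots,S_j)$ a *rule* if the following hold.

- **(R1)** Hole $i$ has side $\kappa_i$. When the pairs $(s_i,\mu_i)$ are propagated upward by (2), the whole term receives $(s,\mu)$, and the proper subterms that satisfy the condition for a cut are exactly the holes.
- **(R2)** $I=p(I_1,\dots,I_j)\cap P$.
- **(R3)** $O_i=\{q\in I_i: p(I_1,\dots,\{q\},\dots,I_j)\cap O\ne\emptyset\}$ for each $i$, where $\{q\}$ is in place $i$.
- **(R4)** $\mathrm{cnt}(p'(I_1,\dots,I_j)\cap O)<k_0$ for every refinement $p'$ of $p$.

**Algorithm 1** Cut-MFOWTP

```
Input:  D, σ and an integer t ≥ 1
Output: all maximally σ-frequent patterns

/* Step 1: small patterns */
Test every pattern of size less than t by Lemma 2; store the maximal ones.
/* Step 2: the grammar */
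Generate all states and all rules.
/* Step 3: pruning */
for each state S, in increasing order of s, do
    Delete the rules of S that use a deleted state.
    if S has no rule then delete S
/* Step 4: output */
Output the patterns stored in Step 1.
Output the pattern of every derivation from every remaining initial state.
```

### 4.2 Correctness and Running Time of the Enumeration Algorithm

**Lemma 5** Every piece has at most two holes and between 1 and $3t$ operations.

*Proof.* Every cut has size at least $t$, so it has the form $F\circ_cG$. Either $G$ is a cut, or $|G|<t$ and $G$ contains no cut.

Either $F$ is a cut, or $\lambda(F)<t$. Suppose the latter, with $F\neq\varepsilon$. Deleting branches does not increase $\lambda$, so no initial segment of the branches of $F$ is a cut. Apart from one largest branch $c'(G')$, the branches of $F$ have fewer than $t$ edges in total and contain no cut. Finally, either $G'$ is a cut or $|G'|<t$.

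Thus there is at most one hole from $G$ and one from $F$, and there are at most $2+3(t-1)$ operations. □

**Lemma 6** We have $|P|\le(h+2d+2)n/t$. If $F$ is a left cut, then $[F]\subseteq P$. If $F$ is a right cut, then every full position of $[F]$ is in $P$.

*Proof.* Subtrees rooted at the same depth are edge-disjoint. Hence at most $hn/t$ vertices have $|T[v]|\ge t$.

Call a branch *big* if its size is at least $t$, and *small* otherwise. If $\lambda(T[v])\ge t$, then $v$ has two big branches, or its small branches have total size at least $t$.

The top edges of the big branches form a forest. Its leaves correspond to edge-disjoint big branches, so it has at most $n/t$ leaves, and hence at most $n/t$ vertices with two or more children. This bounds the vertices of the first kind. The small branches of distinct vertices of the second kind are edge-disjoint, because such a vertex cannot lie inside a small branch of another. So there are at most $n/t$ of these too. Every vertex has at most $d+1$ positions, and the bound on $|P|$ follows.

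Let $(v,j)\in[F]$. No branch of $F$ is larger than its block, so $|F|\le|T[v]|$. Fix a largest branch of $v$. At most one block contains it. The branches of $F$ assigned to the other blocks have total size at least $\lambda(F)$ and at most $\lambda(T[v])$. Thus $\lambda(F)\le\lambda(T[v])$. These two inequalities give the remaining assertions. □

The operations read only the full positions of their second argument. Lemma 6 therefore has the following consequence.

> (†) Let $F$ be a cut and $X\subseteq[F]$. If $X$ is an argument of an operation, on the side of $F$, then replacing $X$ by $X\cap P$ does not change the result. If $F$ is the whole pattern, then $X\cap\mathcal R\subseteq P$.

For a cut $F$ of $\pi$, let $\mathcal C(X)$ be the value of $\pi$ when the subterm $F$ is given the value $X$. The *signature* of $F$ consists of its side, $|F|$, $\mu(F)$, and the sets
$$I=[F]\cap P,\qquad O=\{q\in I:\mathcal C(\{q\})\cap\mathcal R\ne\emptyset\}.$$

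**Lemma 7** Let $F$ be a cut of $\pi$ with piece $p$, and let $F_1,\dots,F_j$ be the cuts in its holes. Their signatures satisfy (R1)–(R3). If $p'$ is a refinement of $p$, then the corresponding refinement $\pi'$ of $\pi$ matches exactly $\mathrm{cnt}(p'(I_1,\dots,I_j)\cap O)$ input trees.

*Proof.* Both operations distribute over arbitrary unions, including the empty union, in each argument. Hence $\mathcal C$ does too. Together with (†), this gives, for $X\subseteq[F]$,
$$\mathcal C(X)\cap\mathcal R=\bigcup_{q\in X\cap P}\bigl(\mathcal C(\{q\})\cap\mathcal R\bigr).$$
Here $X\cap P\subseteq I$, and $\mathcal C(\{q\})$ lies in the input tree that contains $q$. Each tree has one position in $\mathcal R$. Therefore
$$|\mathcal C(X)\cap\mathcal R|=\mathrm{cnt}(X\cap O)\qquad\text{for all }X\subseteq[F].\tag{4}$$

Condition (R1) holds by definition. By (†), $p(I_1,\dots,I_j)=p([F_1],\dots,[F_j])=[F]$, which gives (R2).

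For $q\in I_i$, put $X=p(I_1,\dots,\{q\},\dots,I_j)$. Monotonicity gives $X\subseteq[F]$. By (†), $\mathcal C(X)$ is the value of $\pi$ when $F_i$ is given the value $\{q\}$. Now (4) gives (R3).

Let $F'=p'(F_1,\dots,F_j)$. The rewritings (3) preserve the sides of the holes, so (†) gives $[F']=p'(I_1,\dots,I_j)$. Since $F'$ is a refinement of $F$, we have $[F']\subseteq[F]$. As $[\pi']=\mathcal C([F'])$, the last assertion follows from (4). □

**Lemma 8** The patterns derived from initial states are exactly the maximal patterns of size at least $t$. Each of them has exactly one derivation, counted over all initial states.

*Proof.* Let $\pi$ be maximal with $|\pi|\ge t$. Label its cuts with their signatures, which are states because $|\pi|\le n$. For the whole pattern, (†) gives $O=I\cap\mathcal R=[\pi]\cap\mathcal R$, so its signature is initial. By Lemmas 2, 5 and 7, every piece gives a rule. Thus $\pi$ has a derivation.

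Conversely, consider a derivation of a pattern $\pi$ from an initial state. We show that its states are the signatures.

1. By (R1) and induction from the leaves, the components $s$ and $\mu$ are correct. Hence the nodes of the derivation are exactly the cuts of $\pi$, with the correct sides, and the terms in its rules are the pieces.
2. By (R2), Lemma 7 and induction from the leaves, all components $I$ are correct.
3. The component $O$ is correct at the initial state. By (R3), Lemma 7 and induction from the root, it is correct everywhere.

So $\pi$ determines the derivation. The condition $|O|\ge k_0$ on the initial state says that $\pi$ is frequent. Every refinement of $\pi$ rewrites an operation in some piece. By (R4) and Lemma 7, no refinement is frequent. By Lemma 2, $\pi$ is maximal. □

**Theorem 3** Let $\mathcal D$ have $n$ edges in total, height at most $h$ and degree at most $d$, and let $0<\sigma\le1$. With $t=\lceil\sqrt{n(h+d)}\,\rceil$, Algorithm Cut-MFOWTP outputs every maximally $\sigma$-frequent pattern exactly once, and nothing else. It has delay $O(n)$ after preprocessing in time and space
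$$2^{O(\sqrt{n(h+d)})}.$$
Within the same preprocessing bound, one can count these patterns, find one of maximum size, and find one with the fewest variables.

*Proof.* Correctness follows from Lemmas 2 and 8. In every rule $s_i<s$. Hence the grammar is acyclic, and Step 3 deletes exactly the states and rules that derive nothing.

There are at most $2(n+1)^23^{|P|}$ states. A term with at most $3t$ operations is, in prefix notation, a word of length at most $6t+1$ over four symbols. A rule consists of one such term and at most three states, and it can be checked in time polynomial in $n$ and $t$. Steps 1–3 thus take time
$$2^{O(t+|P|)}\,n^{O(1)}.\tag{5}$$
By Lemma 6 and the choice of $t$, this is the stated bound.

For Step 4, order the rules of every state, and represent a derivation by its rules in preorder. To find the next derivation, locate the last rule that is not the final rule of its state, and advance it. Discard the later rules, and complete the derivation using first rules. If no rule can be advanced, move to the next initial state. Completion always succeeds after Step 3, and this procedure visits the derivations in lexicographic order. Every derivation contains at most $n$ operations, and every rule contains at least one. So each step, including the output, takes $O(n)$ time.

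The number of derivations from a state is the sum, over its rules, of the product of the numbers for the states in the holes. These numbers have $O(n)$ bits and can be computed in increasing order of $s$. The least number of variables is computed in the same order, by minimizing the number of variables in $p$ plus the values at its holes. The size of a derived pattern is recorded in its initial state. By Lemma 8, combining these values with the patterns of Step 1 gives the count and both optima. □

The gain concerns inputs that contain large trees. If every tree has at most $s$ edges, one may instead take $t=s+1$. Then $P=\emptyset$, and (5) becomes the bound $2^{O(s)}n^{O(1)}$ of exhaustive search.

## 5. Application to Tree Patterns with Tags and Keywords

### 5.1 Enumeration of Maximally Frequent Tag Tree Patterns

Let $\mathit{Tag}\subseteq\Lambda$ be a finite set of tags, and $\mathit{KW}$ a finite set of keywords $/y/$ with $y\in\Lambda$. Put $\Gamma=\{?\}\cup\mathit{Tag}\cup\mathit{KW}$. For a tag $c$, let $\Lambda_c=\{c\}$. For a keyword, let $\Lambda_{/y/}$ be the set of words of $\Lambda$ that contain $y$ as a substring.

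A *tag tree pattern* has labels in $\Gamma\cup\{x\}$. An edge labeled $c\in\Gamma$ is matched like a wildcard, with $\Lambda_c$ in place of $\Lambda_?$. The following problem and its assumptions are from Ref. [9].

**All Maximally Frequent Ordered Tag Tree Patterns (MFOTTP)**
**Input:** $\mathcal D$, $\sigma$, $\mathit{Tag}$ and $\mathit{KW}$.
**Assumption:** $\bigcup_{c\in\mathit{Tag}\cup\mathit{KW}}\Lambda_c\subsetneq\Lambda_?\subsetneq\Lambda$; no tag lies in $\Lambda_c$ for a keyword $c$; membership in $\Lambda_?$ is decidable.
**Problem:** List every maximally $\sigma$-frequent tag tree pattern once.

We use Algorithm 1 with one operation $\circ_c$ for each $c\in\Gamma\cup\{x\}$. We also allow a fifth kind of refinement, which replaces one label $c\in\Gamma$ by a label $c'\in\Gamma$ with $\Lambda_{c'}\subsetneq\Lambda_c$.

### 5.2 Correctness and Running Time for Tag Tree Patterns

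The next lemma is the maximality test behind Theorem 4 of Ref. [9]. We include a proof.

**Lemma 9** A frequent tag tree pattern is maximal if and only if none of its refinements is frequent.

*Proof.* Choose a word $\omega_c$ for every label. Put $\omega_x=a$, $\omega_c=c$ for a tag, and $\omega_{/y/}=y$. Let $\omega_?\in\Lambda_?$ lie in no other $\Lambda_c$. By the assumptions, distinct labels of $\Gamma$ have distinct sets. Also, for $c\in\Gamma$, we have $\omega_{c'}\in\Lambda_c$ exactly when $c'\ne x$ and $\Lambda_{c'}\subseteq\Lambda_c$. Let $\tau$ now replace each label $c$ by $\omega_c$.

A refinement of $\pi$ has its language inside $L(\pi)$, but it does not match $\tau(\pi)$. Indeed, either it is too large, or it must be matched edge by edge and fails at the changed label. So it is strictly above $\pi$.

Conversely, let $\pi'\succ\pi$ be frequent. Then $\pi$ matches $\tau(\pi')$. This matching shows that $\pi'$ arises from $\pi$ by substituting patterns for variables and by replacing labels with labels that have smaller or equal sets. At least one change is nontrivial. A changed label gives a refinement of the fifth kind below $\pi'$. A nontrivial substitution gives one of the first four kinds below $\pi'$, as in Lemma 2. That refinement is frequent. □

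**Theorem 4** Let $\rho=|\mathit{Tag}|+|\mathit{KW}|+2$. Once the input labels have been tested against the sets $\Lambda_c$, MFOTTP can be solved with delay $O(n)$ after preprocessing in time
$$\rho^{O(1)}\,2^{O(\sqrt{n(h+d)\log\rho})}.$$

*Proof.* Lemmas 5 and 6 do not depend on labels. Every new operation distributes over unions, stays within one input tree, and reads only the full positions of its second argument. The new refinements preserve sides and shrink languages. Hence the proofs of Lemmas 7 and 8 apply, with Lemma 9 in place of Lemma 2.

There are now $\rho^{O(t)}$ terms with at most $3t$ operations, so (5) becomes $\rho^{O(t)}2^{O(|P|)}n^{O(1)}$. Take $t=\lceil\sqrt{n(h+d)/\log\rho}\,\rceil$ and apply Lemma 6. Step 4 is unchanged. □

## 6. Conclusions

We have shown that the maximally frequent wildcard tree patterns can be listed with $O(n)$ delay after $2^{O(\sqrt{n(h+d)})}$ preprocessing, and we have extended the method to tag tree patterns. Under ETH, the exponent is optimal up to a constant factor in the range of Theorem 2, and neither the height nor the degree can be dropped from it. We have also shown that deciding the existence of a second maximal pattern is NP-complete for two trees of constant height.

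A gap remains when the height or the degree is nearly linear in $n$. For unrestricted trees our upper bound is $2^{O(n)}$, while Theorem 2 excludes only $2^{o(n/\log^2n)}$.

## References

[1] Bille, P. and Gørtz, I.L.: The tree inclusion problem: In linear space and faster, *ACM Trans. Algorithms*, Vol.7, No.3 (2011).

[2] Boros, E., Gurvich, V., Khachiyan, L. and Makino, K.: On maximal frequent and minimal infrequent sets in binary matrices, *Ann. Math. Artif. Intell.*, Vol.39, pp.211–221 (2003).

[3] Buzzega, G., Conte, A., Kobayashi, Y., Kurita, K. and Punzi, G.: The Complexity of Maximal Common Subsequence Enumeration, *Proc. ACM Manag. Data*, Vol.3, No.2, Article 115 (2025).

[4] Conte, A., Grossi, R., Punzi, G. and Uno, T.: A Compact DAG for Storing and Searching Maximal Common Subsequences, arXiv:2307.13695 (2023).

[5] Hirota, M. and Sakai, Y.: Efficient algorithms for enumerating maximal common subsequences of two strings, arXiv:2307.10552 (2023).

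[6] Impagliazzo, R., Paturi, R. and Zane, F.: Which problems have strongly exponential complexity?, *J. Comput. Syst. Sci.*, Vol.63, No.4, pp.512–530 (2001).

[7] Kimelfeld, B. and Kolaitis, P.G.: The Complexity of Mining Maximal Frequent Subgraphs, *ACM Trans. Database Syst.*, Vol.39, No.4 (2014).

[8] Komoto, K., Kurita, K. and Ono, H.: The Complexity of Maximal and Closed Frequent Tree Mining on Bounded Height Trees, arXiv:2602.03436 (2026).

[9] Miyahara, T., Suzuki, Y., Shoudai, T., Uchida, T. and Kuboyama, T.: Enumeration of Maximally Frequent Ordered Tree Patterns with Wildcards for Edge Labels, *IPSJ Trans. Mathematical Modeling and Its Applications*, Vol.10, No.2, pp.59–69 (2017).

[10] Schützenberger, M.P.: A remark on finite transducers, *Information and Control*, Vol.4, pp.185–196 (1961).

[11] Suzuki, Y., Miyahara, T., Shoudai, T., Uchida, T., Matsumoto, S. and Kuboyama, T.: Enumeration of Maximally Frequent Ordered Tree Patterns with Height-constrained Variables for Trees, *IPSJ Trans. Mathematical Modeling and Its Applications*, Vol.12, No.3, pp.78–88 (2019).

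[12] Suzuki, Y., Shoudai, T., Uchida, T. and Miyahara, T.: Ordered Term Tree Languages Which Are Polynomial Time Inductively Inferable from Positive Data, *Theoretical Computer Science*, Vol.350, No.1, pp.63–90 (2006).

[13] Suzuki, Y., Shoudai, T., Uchida, T. and Miyahara, T.: An Efficient Pattern Matching Algorithm for Ordered Term Tree Patterns, *IEICE Trans. Fundamentals*, Vol.E98-A, No.6, pp.1197–1211 (2015).

[14] Valiant, L.G.: The complexity of enumeration and reliability problems, *SIAM J. Comput.*, Vol.8, No.3, pp.410–421 (1979).

[15] Yang, G.: The complexity of mining maximal frequent itemsets and maximal frequent patterns, *Proc. KDD 2004*, pp.344–353 (2004).
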